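\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathcal N}

\title{Signals with Prescribed Trees and Prescribed Bifurcations\\
in Fractional Scale-Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luxemburg and Damelin proposed to classify a one-dimensional signal by the
zero crossing trees of its convolutions with the fractional derivatives of a
Gaussian. In this article we construct signals which limit what can be proved
about the dependence of these trees on the kernel. Given finitely many even or
odd kernels of positive order, none an ordinary derivative of another, one
Schwartz signal realizes any prescribed finite trees. If derivatives are
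allowed, Rolle's theorem is the only obstruction to prescribing integer tree
sizes, where the size is the number of pairs of zero crossings in excess of
those of the kernel. For one-sided kernels with orders in a compact
subinterval of $(0,1)$, a bounded non-negative integer-valued function of the
order is the size function of a signal if and only if it is lower
semicontinuous. The same holds for even kernels, compact subintervals of
$(1,2)$, and even-valued functions. In both cases the size can jump on an
arbitrary closed nowhere dense set of orders, for a compactly supported
(non-smooth) signal with a single peak.
\end{abstract}

\section{Introduction}
In scale-space filtering a signal is smoothed at every scale, and the pattern
formed by the zero crossings is recorded as a tree (\cite{W,BWBD,YP}).
Luxemburg and Damelin \cite{LD1} found that their axioms for such a
construction are satisfied by a maximal set of kernels, consisting of the
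fractional derivatives of a Gaussian. A signal thus has a whole family of
trees, indexed by the order $p$ and by the proportion of even and odd parts in
the kernel. They report that the order $p=1.35$ separates two signals which
$p=0,1,2$ do not, and state that in general the tree changes only on a
discrete set of orders. These bifurcations are studied, under generic
assumptions, in \cite{LD2}.

A classification by this family of trees could be simplified if some of the
trees restricted the others, or if the bifurcations always obeyed a finiteness
law. We ask which families actually occur, and obtain the following answers.
The \emph{size} below is the number of pairs of zero crossings, at fine
scales, in excess of those of the kernel itself.

\noindent (I) Take finitely many even or odd kernels of positive order, none an
ordinary derivative of another. Then one Schwartz signal has any prescribed
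finite trees for these kernels. This is contained in our main result, Theorem
\ref{trees}, which also covers kernels without symmetry. Unless one of the
kernels is an integer derivative of the Gaussian, the signal can be chosen to
have the same trees as a Gaussian for all the integer derivatives.

\noindent (II) For an arbitrary finite set of even or odd kernels of positive
order we determine which integer sizes can occur together. The only condition
is that differentiating a kernel cannot decrease the size (Theorem
\ref{sizes}).

\noindent (III) For one-sided kernels, on a compact interval of orders in
$(0,1)$, the bounded integer-valued size functions are exactly the lower
semicontinuous non-negative ones. For even kernels the same is true on compact
intervals in $(1,2)$, among even-valued functions (Theorem \ref{lsc}). In
either case the orders at which the size jumps can form any closed nowhere
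dense set, for instance a Cantor set of positive measure.

We know of no earlier realization theorem for these trees. The closest work is
that of Kwa\'snicki \cite{K} and of Kwa\'snicki and Simon \cite{KS} on
\emph{bell-shaped} functions, whose $i$th derivative changes sign exactly $i$
times for every $i$. They characterize such functions by the way in which the
phase of the analytically continued Fourier transform crosses integer levels.
We borrow from them the idea of controlling sign changes by this phase. In our
construction the phase rests at a fractional level over a long range of
scales. This makes one fractional derivative almost vanish there, so that any
tree can be inserted without disturbing the other kernels.

Flexibility of a local kind is familiar for fractional Laplacians. Examples are
the approximation theorem of \cite{DSV} and the entanglement principle of
\cite{FL}, which also excludes resonant pairs of orders. Approximation on a
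bounded set can create zero crossings, but it does not prevent further ones
elsewhere, and so does not prescribe a tree. Most of our work goes into exact
counts on the whole line. Finally, the positions of the zero crossings carry
far more information than their tree; see \cite{AK} for the recovery of
exponentially decaying signals from these positions.

Let us describe the kernels and the trees. Put
$\hat f(\omega)=\int f(x)e^{-i\omega x}dx$ and
$G_t(x)=(4\pi t)^{-1/2}e^{-x^2/4t}$. For real $a,b$ with $p=a+b>-1$ define
$K_{a,b}(x,t)$ by
\begin{equation}\label{kernel}
\hat K_{a,b}(\omega,t)=(i\omega)^a(-i\omega)^be^{-t\omega^2}
=|\omega|^pe^{i\theta\operatorname{sgn}\omega}e^{-t\omega^2},
\qquad \theta=\frac{\pi(a-b)}2 .
\end{equation}
All powers are principal. For $p>0$ these are the kernels of order $p$ in
\cite[Theorems 3.3 and 4.1]{LD1}, up to a constant factor, with $t$
proportional to the inverse square of the bandwidth. Since
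$K_{a+1,b-1}=-K_{a,b}$, it suffices to consider
\[
K=K_{\lambda,\kappa},\qquad 0<\lambda\le1,\qquad p=\lambda+\kappa>0 ,
\]
and this is what we mean by a \emph{kernel}. We call $\lambda$ its
\emph{residue} and put $n=n(K)=1+\lceil\kappa\rceil$. Note that
$\partial_xK_{\lambda,\kappa}=-K_{\lambda,\kappa+1}$; we disregard the sign
when calling one kernel a derivative of another. The even kernel of order $p$
has residue $p/2$ modulo $1$, and the odd kernel has residue $(p+1)/2$ modulo
$1$. Hence, among even and odd kernels, two have the same residue exactly when
one is a derivative of the other. The \emph{one-sided} kernels $K_{p,0}$,
$0<p<1$, are the Liouville derivatives of $G_t$.

A \emph{signal} is a real function $f\in L_1(\RR)\cap L_2(\RR)$ with
$\int f\ne0$. The convolution $\phi(\cdot,t)=f*K(\cdot,t)$ solves
$\phi_t=\phi_{xx}$. An \emph{arch} of a solution $\phi$ is a compact arc of
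zeros in the half-plane $t\ge0$, meeting $t=0$ exactly in its two ends, such
that $\phi$ is smooth near the arc, $\nabla\phi\neq0$ on it, and $\phi_x\ne0$
at the ends. At a horizontal tangent $d^2t/dx^2=-\phi_{xx}/\phi_t=-1$, so an
arch has just one such point, its apex.

The \emph{Witkin tree} of finitely many disjoint arches is an ordered ternary
tree, defined recursively. It is empty if there are no arches. Otherwise its
root is the highest arch, which we require to be unique, and its three
subtrees are those of the arches to the left of, inside, and to the right of
the root. By the implicit function theorem, the arches and their tree persist
under $C^1$-small changes of the solution near the arches. The tree determines
the nesting of the arches, which is what the topological tree of \cite{LD1}
records, and every finite nesting pattern comes from some ternary tree.

We say that $f$ \emph{has tree $T$ for $K$} if the whole zero set of $\phi$ in
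$t>0$ consists of disjoint arches with Witkin tree $T$, together with $n(K)$
further disjoint curves $x=x_i(t)$, $0<t<\infty$, of simple zeros. By Lemma
\ref{kerzeros} below, a Gaussian has the empty tree for every kernel.

\section{Conditions Satisfied by Every Signal}
Let $S(t)$ be the number of sign changes of $\phi(\cdot,t)$, and $Z(t)$ the
number of its real zeros counted with multiplicity. The \emph{size} is
\begin{equation}
\NN(f,K)=\tfrac12\Big(\sup_{t>0}S(t)-n(K)\Big).
\end{equation}
If $f$ has tree $T$, this is the number of nodes of $T$. The size is also
defined at bifurcations, where curves of zeros may meet; in general it lies in
$\frac12\mathbb Z\cup\{\infty\}$. The first two lemmas are classical in
substance, and we include their short proofs.

\begin{lemma}\label{count}
Let $v$ be a real tempered distribution, and let $P$ be a real polynomial of
degree $d$ with only real roots. If $Pv$ is a non-negative, non-zero measure,
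then for each $t>0$ the function $v*G_t$ has at most $d$ real zeros, counted
with multiplicity.
\end{lemma}
\begin{proof}
We have $v*G_t=G_tY$, where $Y(x)=\langle v(y),e^{-y^2/4t+xy/2t}\rangle$, and
\[
P(2t\partial_x)Y=\langle P(y)v(y),e^{-y^2/4t+xy/2t}\rangle>0 .
\]
By Rolle's theorem each factor $2t\partial_x-\xi$ with $\xi$ real removes at
most one zero.
\end{proof}

Taking $v=\phi(\cdot,t)$ we recover Sturm's inequalities
\begin{equation}\label{sturm}
Z(t')\le S(t)\le Z(t),\qquad 0<t<t'.
\end{equation}

\begin{lemma}\label{kerzeros}
If $a+b>-1$, then $K_{a,b}(\cdot,1)$ has exactly
$\lceil a\rceil+\lceil b\rceil$ real zeros. They are simple, and the sign for
large positive $x$ is $(-1)^{\lceil a\rceil}$.
\end{lemma}
\begin{proof}
By \eqref{kernel}, $K_{a,b}(x,1)=\pi^{-1}\operatorname{Re}(e^{i\theta}W(x))$,
where $W(x)=\int_0^\infty\omega^pe^{i\omega x-\omega^2}d\omega$. Integration by
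parts gives $2W''+xW'+(p+1)W=0$. Therefore
$\operatorname{Im}(\overline WW')=ce^{-x^2/4}$, and evaluation at $0$ shows
that $c>0$. Thus $W\neq0$, and the argument $\vartheta$ of $W$ with
$\vartheta(0)=0$ is odd and has positive derivative. Rotating the ray of
integration through $\pi/8$, we find that
$x^{p+1}W(x)\to\Gamma(p+1)e^{i\pi(p+1)/2}$ as $x\to+\infty$, locally uniformly
in $p>-1$. So $\vartheta(+\infty)-\pi(p+1)/2$ is a multiple of $2\pi$ which
depends continuously on $p$. It vanishes at $p=0$, where
$\operatorname{Re}W>0$. Consequently $\theta+\vartheta$ maps $\RR$ onto
$(-\pi(b+\frac12),\pi(a+\frac12))$, and it remains to count the zeros of the
cosine in this interval.
\end{proof}

\begin{prop}\label{necessary}
For every signal $f$ and kernel $K_{\lambda,\kappa}$:
\begin{itemize}
\item[(i)] $S(t)\ge n$ for all $t>0$;
\item[(ii)] $\NN(f,K_{\lambda,\kappa+1})\ge\NN(f,K_{\lambda,\kappa})$;
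\item[(iii)] $\sup_tS(t)$ is lower semicontinuous in $(\lambda,\kappa)$.
\end{itemize}
\end{prop}
\begin{proof}
As $t\to\infty$ we have
$t^{(p+1)/2}\phi(\sqrt t\,x,t)\to\hat f(0)K(x,1)$, so (i) follows from Lemma
\ref{kerzeros} and \eqref{sturm}. Since $\phi(\cdot,t)$ tends to zero at
$\pm\infty$, its derivative has at least $S(t)+1$ sign changes, which gives
(ii). Finally, $\phi(x,t)$ is continuous in $(\lambda,\kappa)$, so strict
alternation of signs at finitely many points is an open condition.
\end{proof}

\begin{lemma}\label{complete}
Suppose that $\phi=f*K$ has $k$ disjoint arches with Witkin tree $T$, and that
$Z(t)\le n+2k$ for all $t>0$. Then the signal $f$ has tree $T$ for $K$.
\end{lemma}
\begin{proof}
Let $S_0,Z_0$ count the sign changes and zeros off the arches. An arch of
height $h$ contributes $2$ to $S(t)$ for $t<h$, contributes $2$ to $Z(t)$ for
$t\le h$, and otherwise contributes nothing. So \eqref{sturm} holds for
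$S_0,Z_0$ when no height lies in $(t,t')$, and hence for all $t<t'$. We have
$Z_0\le n$ for small $t$, and $S_0=S\ge n$ for large $t$. Thus $S_0=Z_0=n$
throughout. These $n$ simple zeros form $n$ curves by the implicit function
theorem.
\end{proof}

\section{Construction of Elementary Blocks}
In this section we prepare the pieces from which the signals of Section 4 are
assembled. We start with a single tree and the ordinary heat flow.

\begin{lemma}\label{poly}
For every ternary tree $T$ with $k$ nodes there is a monic polynomial $P$ of
degree $2k$ such that $P*G_t$ has $k$ disjoint arches with Witkin tree $T$. In
particular, the roots of $P$ are real and simple.
\end{lemma}
\begin{proof}
For the empty tree take $P=1$. Otherwise let $P_1,P_2,P_3$, of degrees
$2k_1,2k_2,2k_3$, correspond to the three subtrees. Put
$(c_1,c_2,c_3)=(-2,0,2)$ and
\[
P^\epsilon(x)=(x^2-1)\prod_{i=1}^3\epsilon^{2k_i}
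P_i\Big(\frac{x-c_i}\epsilon\Big).
\]
As $\epsilon\to0$, this tends coefficientwise to
$P^0=(x^2-1)\prod(x-c_i)^{2k_i}$. By Lemma \ref{count}, $u=P^0*G_t$ has at most
two zeros for each $t>0$, with multiplicity. Since $u_t=u_{xx}$, the gradient
of $u$ does not vanish at them. For small $t$ they are the continuations of
$\pm1$. They stay bounded for bounded $t$, as $u$ is monic in $x$. There are
none for large $t$, because $t^{-k}u(\sqrt t\,x,t)$ tends to the positive monic
polynomial $x^{2k}*G_1$. These zeros and the points $(\pm1,0)$ therefore form a
compact one-dimensional manifold with boundary $(\pm1,0)$, which contains an
arch. This arch persists for small $\epsilon$.

On the other hand, $\epsilon^{-2k_i}P^\epsilon(c_i+\epsilon x)$ tends to a
non-zero multiple of $P_i(x)$. Hence $P^\epsilon*G_t$ has arches forming the
$i$th subtree within distance $O(\epsilon)$ of $(c_i,0)$. The three groups lie
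to the left of, inside, and to the right of the first arch.
\end{proof}

We shall use two standard facts. First, let $V$ be holomorphic in the upper
half-plane and continuous up to the real axis, apart from finitely many
integrable power singularities, with polynomial growth at infinity. Let $v$ be
the real distribution whose Fourier transform is the function equal to
$V(i\omega)$ for $\omega>0$. Inserting $e^{-\epsilon|\omega|}$ in the inversion
formula and rotating the ray of integration gives
\begin{equation}\label{cut}
v(x)=\begin{cases}
-\frac1\pi\int_0^\infty e^{-sx}\operatorname{Im}V(-s+i0)\,ds,&x>0,\\[1mm]
\phantom{-}\frac1\pi\int_0^\infty e^{sx}\operatorname{Im}V(s+i0)\,ds,&x<0.
\end{cases}
\end{equation}
Second, the heat flow is \emph{local} in the following sense. If $v$ ranges
over a bounded set of tempered distributions which vanish on a fixed
neighborhood of a compact interval, then on this interval $v*G_t$ and its
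derivatives are uniformly $O(t^M)$ as $t\to0$, for every $M$. It follows by
using a cutoff that if $v_L\to v$ as tempered distributions and in
$C^\infty_{\rm loc}(0,\infty)$, then $v_L*G_t\to v*G_t$ in $C^1$ on compact
subsets of $\{x>0,\ t\ge0\}$.

A \emph{$k$-profile} is a function
$E(x)=\int_0^\infty e^{-sx}\beta(s)\,ds$, with $\beta\in C_c^\infty(0,\infty)$
real, such that

\noindent (*) $\beta$ is non-negative and not identically zero on some interval
$(0,s_0)$;

\noindent (*) $E(0)>0$, and $E$ has exactly $2k$ zeros in $(0,\infty)$, all
simple.

\noindent Given a profile and a number $\kappa>-1$, we define the \emph{block}
$B$ and the \emph{model solution} $u$ by
\begin{equation}\label{block}
B(z)=1-\int_0^\infty\frac{s^{-\kappa}\beta(s)}{s+z}\,ds,\qquad
\hat u(\omega,t)=-(-i\omega)^\kappa B(i\omega)e^{-t\omega^2}.
\end{equation}
The block is bounded and continuous in the closed upper half-plane, and
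$\operatorname{Im}B(-s+i0)=\pi s^{-\kappa}\beta(s)$. By \eqref{cut},
$u(x,0)=E(x)$ for $x>0$. Observe that the pair
$((-1)^iE^{(i)},\kappa+i)$ gives the same block as $(E,\kappa)$.

\begin{lemma}\label{blocks}
Let $\kappa>-1$. In each of the following cases there is a profile $E$ with the
stated property and with $\sup|B-1|$ as small as we please.
\begin{itemize}
\item[(a)] Given a ternary tree $T$ with $k$ nodes, $E$ is a $k$-profile and
$u$ has $k$ disjoint arches in $x>0$ with Witkin tree $T$.
\item[(b)] Given integers $0\le k_0\le\dots\le k_d$, the function
$(-1)^iE^{(i)}$ is a $k_i$-profile for $0\le i\le d$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $\xi_1,\dots,\xi_{2k}$ be the roots of the polynomial $P$ of Lemma
\ref{poly}. Let $E_0$ be the Laplace transform of a non-negative smooth bump
supported in $(1,2)$, and put
\[
E(x)=\epsilon E_0(x)\prod_{i=1}^{2k}\big(e^{-x}-e^{-1-\delta\xi_i}\big).
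\]
Here $\beta$ is a combination of disjoint translates of the bump, the first of
which has a positive coefficient. So $E$ is a $k$-profile for small
$\delta>0$. The coefficients are $O(\epsilon)$ uniformly in
$\delta\in(0,1]$, and we fix $\epsilon>0$ so that $\sup|B-1|$ is small for all
these $\delta$. Take $\chi\in C_c^\infty(0,\infty)$ equal to $1$ near $1$. As
$\delta\to0$, the functions $\delta^{-2k}(\chi E)(1+\delta x)$ tend to $cP(x)$,
$c>0$, locally uniformly with all derivatives and with uniform polynomial
bounds. By locality, the rest of the initial data contributes $O(\delta^M)$,
for every $M$, at the points $(1+\delta x,\delta^2t)$. Hence
$\delta^{-2k}u(1+\delta x,\delta^2t)\to cP*G_t$ in $C^1$ on compact subsets of
$t\ge0$, and any small $\delta$ will do.

(b) For $0\le h<k_d$ let $i_h$ be the least $i$ with $k_i>h$, and define
$\theta_h>0$ by
\[
\theta_h^2=4\left(\frac{(2h+1)(2h+3)}{(2h+2)^2}\right)^{i_h-1/2}.
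\]
For large $\Lambda$ consider
\[
Q_i(y)=\sum_{l=0}^{2k_d}(l+1)^ic_ly^l,\qquad c_{2h}=\Lambda^{-2h^2},\qquad
c_{2h+1}=-\theta_h\Lambda^{-h^2-(h+1)^2}.
\]
As $\Lambda\to\infty$, the polynomial
$\Lambda^{-2h(h+1)}Q_i(\Lambda^{2h+1}y)$ tends to
\[
y^{2h}\big[(2h+1)^i-\theta_h(2h+2)^iy+(2h+3)^iy^2\big].
\]
The bracket has two distinct positive roots if $i\ge i_h$, and two non-real
roots otherwise. As $h$ varies these account for all $2k_d$ roots of $Q_i$. So
for large $\Lambda$ each $Q_i$, $i\le d$, has exactly $2k_i$ positive roots,
all simple. Take $y_0>0$ larger than all of them, and put
$E(x)=E_0(x)e^{-x}Q_0(y_0e^{-x})$, where now $E_0$ is the Laplace transform of
a non-negative smooth bump in $(0,\epsilon)$. Since
$|E_0^{(l)}|\le\epsilon^lE_0$, we have
\[
(-1)^ie^xE^{(i)}(x)/E_0(x)=Q_i(y_0e^{-x})+O(\epsilon)
\quad\text{in }C^1[0,\infty).
\]
As $Q_i(0)=1$ and $Q_i(y_0)>0$, a small $\epsilon$ gives the required profiles.
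Finally, multiply $E$ by a small positive constant.
\end{proof}

\begin{lemma}\label{lower}
If $E$ is a $k$-profile, then $u(\cdot,t)$ has at least
$1+\lceil\kappa\rceil+2k$ sign changes for small $t>0$.
\end{lemma}
\begin{proof}
Since $B(z)\to1$ at infinity,
$t^{(\kappa+1)/2}u(\sqrt t\,x,t)\to-K_{0,\kappa}(x,1)$ as $t\to0$. By Lemma
\ref{kerzeros} this gives $\lceil\kappa\rceil$ sign changes within $O(\sqrt t)$
of the origin, ending with a negative value. For fixed $x>0$ we have
$u(x,t)\to E(x)$, and $E$ starts with positive values and changes sign $2k$
times.
\end{proof}

\section{Independence of the Trees}
\begin{theorem}\label{trees}
Let $K_1,\dots,K_m$ be kernels with distinct residues
$\lambda_1,\dots,\lambda_m$, let $T_1,\dots,T_m$ be finite ternary trees, and
let $\eta>0$. There is a signal $f$ in the Schwartz class such that
\begin{itemize}
\item[(i)] $f$ has tree $T_j$ for $K_j$, $j=1,\dots,m$;
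\item[(ii)] $f$ has the empty tree for every kernel, of any positive order,
whose residue is at distance at least $\eta$ modulo $1$ from all the
$\lambda_j$.
\end{itemize}
If no $\lambda_j$ equals $1$, then $f$ can be chosen positive and such that
$f^{(i)}$ has exactly $i$ zeros for every $i\ge1$.
\end{theorem}

\begin{theorem}\label{sizes}
Let $\mathcal K$ be a finite set of kernels in which any two with the same
residue have orders differing by an integer; for example, any finite set of
even or odd kernels. Let $k:\mathcal K\to\{0,1,2,\dots\}$. There is a signal
with $\NN(f,K)=k(K)$ for all $K\in\mathcal K$ if and only if $k(K)\le k(K')$
whenever $K'$ is a derivative, of some integer order, of $K$. The signal can be
taken in the Schwartz class.
\end{theorem}

\noindent\textbf{Remark}: The neighborhoods in Theorem \ref{trees}(ii) cannot
be shrunk to points, since arches persist under small changes of the kernel.

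\medskip
Both theorems come from one construction. Order the residues as
$0=\lambda_0<\lambda_1<\dots<\lambda_m\le1$, where $\lambda_0$ is added for
convenience. Decrease $\eta$ so that it is less than $1/2$ and less than the
distances modulo $1$ between $\lambda_1,\dots,\lambda_m$. Let $B_1,\dots,B_m$
be blocks with densities $\beta_j$ and with $\sup|B_j-1|<\sin\pi\eta$. For
large $L$ put
\begin{equation}\label{F}
F(z)=\prod_{j=1}^m\left[\Big(1+\frac{z}{L^{2j-1}}\Big)
\Big(1+\frac{2z}{L^{2j-1}}\Big)\right]^{-(\lambda_j-\lambda_{j-1})/2}
B_j\Big(\frac z{L^{2j}}\Big),
\end{equation}
the power being taken of each linear factor separately. Then $F>0$ on
$[0,\infty)$, and $F(-s+i0)=|F(-s+i0)|e^{-i\pi\psi(s)}$ with a phase $\psi$ of
the following form. The linear factors contribute a non-decreasing step
function, which rises from $0$ to $\lambda_m$ and equals $\lambda_j$ on
$(L^{2j-1},L^{2j+1}/2)$. The $j$th block changes it by less than $\eta$, and
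only on the set $L^{2j}\operatorname{supp}\beta_j$. We take $L$ so large that
this set lies in the step just named.

Given a kernel $K_{\lambda,\kappa}$, let $w$ be the distribution with
$\hat w(\omega)=-(i\omega)^\lambda(-i\omega)^\kappa F(i\omega)$. By
\eqref{cut},
\begin{align}
w(x)&=\frac1\pi\int_0^\infty e^{-sx}s^p|F(-s+i0)|
\sin\pi(\lambda-\psi(s))\,ds,&&x>0,\label{right}\\
w(x)&=\frac{\sin\pi\kappa}\pi\int_0^\infty e^{sx}s^pF(s)\,ds,&&x<0.
\label{left}
\end{align}
We need one more lemma, which accounts for the singularity of $w$ at the
origin.

\begin{lemma}\label{upper}
Let $w$ be positive near $+\infty$ and have $\ell$ sign changes on
$(0,\infty)$. Suppose that $\ell\le2k$, or that $\ell=2k+1$ and
$\lambda<\lambda_m$. Then $w*G_t$ has at most $n+2k$ zeros, with multiplicity,
for each $t>0$.
\end{lemma}
\begin{proof}
For $|\omega|\ge1$ we have
$|\hat w^{(l)}(\omega)|\le C_l|\omega|^{p-\lambda_m-l}$. The inverse Fourier
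transform of a symbol of negative order is an integrable function (see
\cite[Chapter VI]{S}), and low frequencies contribute a smooth function. Hence
$x^rw$ is a locally integrable function for every integer $r\ge0$ with
$r>p-\lambda_m$. Note that $p\le n-1+\lambda$. We may therefore take $r=n$ if
$\ell$ is even, $r=n+1$ if $\ell$ is odd and less than $2k$, and $r=n-1$ if
$\ell=2k+1$. In each case $r+\ell\le n+2k$ and $r+\ell\equiv n\pmod2$.

Let $Q$ be the monic polynomial whose roots are the $\ell$ points of sign
change. Then $x^rQw\ge0$ for $x>0$. By \eqref{left}, $(-1)^nw\ge0$ for $x<0$,
so $x^rQw\ge0$ there as well. Now apply Lemma \ref{count}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{trees} and \ref{sizes}]
Necessity in Theorem \ref{sizes} is Proposition \ref{necessary}(ii). For
Theorem \ref{trees}, take $B_j$ from Lemma \ref{blocks}(a), with the tree
$T_j$ and the parameter $\kappa$ of $K_j$. For Theorem \ref{sizes}, the given
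kernels of residue $\lambda_j$ lie in a chain $K_{\lambda_j,\kappa+i}$,
$0\le i\le d$. Extend their prescribed sizes to a non-decreasing sequence
$k_0,\dots,k_d$ and take $B_j$ from Lemma \ref{blocks}(b). In either case, for
each given kernel $K_{\lambda_j,\kappa}$ with desired size $k$, the block $B_j$
has the form \eqref{block} with this $\kappa$ and a $k$-profile $E$.

\emph{Step 1: distant residues.} Let $\lambda$ be at distance at least $\eta$
modulo $1$ from all the $\lambda_j$. The blocks do not affect the sign of
$\sin\pi(\lambda-\psi(s))$. So there is $s_*$ such that this sine is
non-negative and not identically zero for $s<s_*$, and non-positive for
$s>s_*$. If $\lambda>\lambda_m$ we may take $s_*=\infty$, and $w>0$ on
$(0,\infty)$. Otherwise \eqref{right} shows that $e^{s_*x}w(x)$ increases to
$+\infty$. Lemma \ref{upper} applies with $k=0$.

\emph{Step 2: convergence to the model.} Consider a given kernel
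$K_{\lambda_j,\kappa}$, with profile $E$, density $\beta$ and model solution
$u$. Put $F_L(z)=c_LF(L^{2j}z)$, and choose $c_L>0$ so that
\[
F_L(z)\to z^{-\lambda_j}B_j(z)\qquad(L\to\infty).
\]
Indeed, up to a constant, the linear factors of index at most $j$ become
$(z+\sigma)^{-d}$ with $0<\sigma\le1/L$, and their exponents $d$ add up to
$\lambda_j$. The other linear factors become $(1+z/\sigma)^{-d}$ with
$\sigma\ge L/2$. The other blocks are bounded and tend to positive constants.
We also obtain, uniformly in $L$,
\begin{equation}\label{bounds}
|F_L(i\omega)|\le C|\omega|^{-\lambda_j},\qquad
\int_R^{2R}s^p|F_L(-s+i0)|\,ds\le CR^{\kappa+1}\quad(R>0).
\end{equation}
For the second bound, note that each $d$ is at most $1/2$, and that consecutive
$\sigma$ have ratio at least $2$, so that $|s-\sigma|<s/4$ for at most one of
them.

Let $w_L$ be defined as $w$ was, with $F_L$ in place of $F$. It is a positive
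multiple of $w(x/L^{2j})$. By \eqref{bounds} and dominated convergence,
$w_L\to u(\cdot,0)$ as tempered distributions, and $w_L*G_t\to u(\cdot,t)$
pointwise for $t>0$. For $x>0$, formula \eqref{right} becomes
\[
w_L=A_L+E_L-C_L .
\]
Here $A_L$ and $C_L$ are Laplace transforms of non-negative densities on
$(0,1/L]$ and $[L/2,\infty)$ respectively, with $C_L=0$ if $j=m$. The term
$E_L$ is the Laplace transform of $\beta$ multiplied by a factor which tends to
$1$ uniformly on $\operatorname{supp}\beta$. By \eqref{bounds} and
$\kappa>-1$, we have $A_L+E_L\to E$ uniformly on $[0,\infty)$ and $C_L\to0$
locally uniformly on $(0,\infty)$, with all derivatives.

\emph{Step 3: the upper bound.} Choose $x_0>0$ with $E>0$ on $[0,x_0]$. By the
first property of a profile there is $X>\max(1,x_0)$ such that
$E_L(x)\ge e^{-s_0x}$ for all $x\ge X$ and all large $L$. Since
$C_L(x)\le C_L(1)e^{-L(x-1)/2}$ there, $w_L>0$ on $[X,\infty)$ for large $L$.
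On $[x_0,X]$, convergence in $C^1$ gives exactly $2k$ zeros. On $(0,x_0]$ the
function $e^{Lx/2}(A_L+E_L)$ is positive and strictly increasing for large $L$,
while $e^{Lx/2}C_L$ is non-increasing. This interval therefore contains at most
one zero, and none if $j=m$. By Lemma \ref{upper}, $w*G_t$ has at most $n+2k$
zeros for every $t>0$.

\emph{Step 4: the signal.} By Lemma \ref{lower} and Step 2, for large $L$ the
function $w*G_t$ has $n+2k$ sign changes at some time $t>0$. In the setting of
Theorem \ref{trees}, Step 2 and locality also show that the arches of $u$
persist, so that $w*G_t$ has arches with tree $T_j$. Fix an $L$ which serves
all the finitely many given kernels. Choose $\tau>0$ smaller than all these
times and all the heights of these arches, and put
\[
\hat f(\omega)=F(i\omega)e^{-\tau\omega^2}.
\]
Then $f$ is a real Schwartz function, $\int f=F(0)>0$, and
$\phi(\cdot,t)=-w*G_{t+\tau}$ for each kernel. This proves Theorem
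\ref{sizes}. Cutting the arches at height $\tau$ preserves their tree, so Lemma
\ref{complete} gives (i) and (ii) of Theorem \ref{trees}.

If no $\lambda_j$ equals $1$, take $\eta$ so small that Step 1 applies to the
kernels $K_{1,i-1}=\pm\partial_x^iG_t$. Then $f^{(i)}=\pm w*G_\tau$ has at most
$i$ zeros, and by Rolle's theorem at least $i$. As $f'$ has only one zero and
$\int f>0$, the signal is positive.
\end{proof}

\noindent\textbf{Remark}: It is observed in \cite{LD1} that, for the Gaussian
kernel, signals with a bounded number of extrema produce only finitely many
trees. By Theorem \ref{trees}, for any kernel whose residue is not $1$, signals
with a single extremum already produce every finite tree.

\section{Bifurcations in the Order}
We now prescribe the size for a continuum of kernels at once.

\begin{theorem}\label{lsc}
Let $I$ be a compact interval and let $N:I\to\{0,1,2,\dots\}$ be bounded.
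\begin{itemize}
\item[(i)] If $I\subset(0,1)$, there is a signal with $\NN(f,K_{p,0})=N(p)$ for
all $p\in I$ if and only if $N$ is lower semicontinuous.
\item[(ii)] If $I\subset(1,2)$, there is a signal with
$\NN(f,K_{p/2,p/2})=2N(p)$ for all $p\in I$ if and only if $N$ is lower
semicontinuous.
\end{itemize}
The signal can be taken non-negative, compactly supported and non-increasing on
$(0,\infty)$. In (i) it vanishes on $(-\infty,0)$, and in (ii) it is even and
continuous. For each $p\in I$ it has $S(t)=n$ for large $t$, so that all the
excess zero crossings disappear at finite scales.
\end{theorem}

The plan is to make the derivative of order $p$ vanish along a prescribed curve
in the $(x,p)$-plane, and to let this curve oscillate. That requires the exact
solution of an equation whose order depends on $x$.

We treat the two cases together. Put $q=p$ in case (i) and $q=p-1$ in case
(ii), and let $I'$ be the range of $q$. Fix $0<q_0<q_1<1$ with
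$I'\subset(q_0,q_1)$ and $q_1>3/4$. Constants $c,C>0$ below can be chosen to
depend only on $q_0,q_1$. For $q\in[q_0,q_1]$ and $y>0$ define
\[
\begin{array}{c|c|c}
&\text{case (i)}&\text{case (ii)}\\ \hline
k_q(y)&(1-y)_+^{-q}-1&|1-y|^{-q}+(1+y)^{-q}-2\\
h_q(y)&(1-y)_+^{-q}&|1-y|^{-q}-(1+y)^{-q}\\
J_q(y)&(1-y)_+^{q-2}&|1-y|^{q-2}-(1+y)^{q-2}\\
j_q&1/(1-q)&2/(1-q)
\end{array}
\]
where powers of $(1-y)_+$ are zero for $y>1$. In both cases $h_q,J_q\ge0$, and
direct integration gives
\begin{equation}\label{kh}
k_q(y)=yh_q(y)-(1-q)\int_0^yh_q .
\end{equation}
We have $k_q>0$ on $(0,1)$. Also $k_q(y)/q$ is strictly increasing in $q$ for
$y\ne1$: either it equals $-1/q$, or $k_q(y)$ is a strictly convex function of
$q$ vanishing at $q=0$.

Put $r_0=(1-q_1)/2$ and $r_1=1-q_0/2$. To a measurable function
$r:(0,\infty)\to[r_0,r_1]$ we associate
\[
g(x)=\exp\Big(-\int_1^x r(y)\frac{dy}y\Big),\qquad
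\mu(dy)=r(y)g(y)\frac{dy}y ,
\]
so that $g(x)=\mu(x,\infty)$. By \eqref{kh} and Fubini's theorem,
\begin{equation}\label{e}
e_q(x):=\int_0^\infty k_q(y/x)\,\mu(dy)
=\int_0^\infty h_q(y)\big(r(xy)-1+q\big)g(xy)\,dy .
\end{equation}
Since $g(xy)\le g(x)\max(1,y^{-r_1})$, the last integral is continuous in
$(q,x)$, and
\begin{equation}\label{ebound}
|e_q(x)|+|\partial_qe_q(x)|\le Cg(x).
\end{equation}
Formula \eqref{e} shows that $e_q\equiv0$ when $r\equiv1-q$. To allow $q$ to
depend on $x$ we use a maximum principle. Call a function on $(0,\infty)$
\emph{$\delta$-slow} if it is Lipschitz with constant $\delta$ in the variable
$\log x$. Let $\Pi(y)=\max(-1,\min(y,1))$.

\begin{lemma}\label{maxp}
For every sufficiently small $\eta>0$ there is $\delta>0$ with the following
property. Let $\gamma:(0,\infty)\to[q_0,q_1]$ and
$D:(0,\infty)\to[-\delta,\delta]$ be $\delta$-slow. Let $r=1-\gamma+\eta\zeta$
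with $|\zeta|\le1$, and put
\begin{equation}\label{Theta}
\Theta(x)=\frac{e_{\gamma(x)}(x)}{g(x)}+D(x).
\end{equation}
If $\zeta=-\Pi(\Theta/\epsilon)$ for some $\epsilon>0$, then
$|\Theta|\le\epsilon$ everywhere.
\end{lemma}
\begin{proof}
For small $\eta$ the values of $r$ lie in $[r_0,r_1]$, and $\Theta$ is bounded
and continuous. Suppose that $\Theta(x_1)>\epsilon$, and let $x_0$ maximize
$\Theta(x)-\delta|\log(x/x_1)|$. Then $\Theta(x_0)>\epsilon$ and
$\Theta(x_0y)\le\Theta(x_0)+\delta|\log y|$ for all $y>0$. Freeze
$q=\gamma(x_0)$ and put
\[
U(y)=\frac{e_q(x_0y)}{g(x_0y)},\qquad
H(y)=y^{1-q}\frac{g(x_0y)}{g(x_0)},\qquad
\nu(y)=\big(r(x_0y)-1+q\big)\frac{g(x_0y)}{g(x_0)} .
\]
By \eqref{ebound} and \eqref{Theta},
\begin{equation}\label{U}
U(1)\ge-\delta,\qquad U(y)\le U(1)+C\delta|\log y| .
\end{equation}
Near $x_0$ we have $\zeta=-1$. Hence $\nu$ is Lipschitz near $1$, and
$\nu(1)=-\eta$.

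By \eqref{e}, the function $\Psi=UH$ satisfies
$\Psi(y)=\int_0^\infty y^{-q}h_q(s/y)\nu(s)\,ds$. In case (i) this is a
positive multiple of the Liouville integral of $\nu$ of order $1-q$. In case
(ii) it is a positive multiple of the Riesz potential, of the same order, of
the odd extension of $\nu$. In particular $\Psi$ is Lipschitz near $1$. The
inversion formulas of Marchaud and of Riesz (see \cite{SKM}), written on the
half-line, give
\begin{equation}\label{invert}
c_q\nu(1)=j_q\Psi(1)+\int_0^\infty\big(\Psi(1)-\Psi(y)\big)J_q(y)\,dy ,
\end{equation}
with $c_q>0$ continuous in $q$. They apply directly to
$\nu\mathbf 1_{(0,M)}$, which is all that matters in case (i). In case (ii) we
let $M\to\infty$. This is allowed because the potential of the remaining part
is $O(y^{1-q})$ uniformly in $M$ and tends to zero locally in $C^1$, while
$J_q(y)=O(y^{q-3})$ at infinity.

Since $H(1)=1$, we can rewrite \eqref{invert} as
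\begin{equation}\label{contra}
-c_q\eta=U(1)\Big[j_q+\int_0^\infty(1-H)J_q\,dy\Big]
+\int_0^\infty\big(U(1)-U(y)\big)HJ_q\,dy .
\end{equation}
From $|r(x_0y)-1+q|\le\eta+\delta|\log y|$ we get
$|\log H(y)|\le\eta|\log y|+\delta\log^2y$. Moreover
$H(y)\le\max(y,y^{-r_1})$, and
\[
\int_0^\infty\big(|\log y|+\log^2y\big)\max(y,y^{-r_1})J_q(y)\,dy\le C .
\]
As $|1-H|\le\max(1,H)|\log H|$, the bracket in \eqref{contra} is
$j_q+O(\eta+\delta)$. It lies between $1/2$ and $C$ if $\eta$ is small and
$\delta\le\eta$. By \eqref{U} the right side of \eqref{contra} is then at least
$-C\delta$, whereas the left side is at most $-c\eta$. This is impossible when
$\delta<c\eta/C$. The case $\Theta(x_1)<-\epsilon$ is the same, with
$-\Theta,-U,-\nu$ in place of $\Theta,U,\nu$.
\end{proof}

To obtain a compactly supported signal we move the mass of $\mu$ beyond a point
$R$ to that point. Let $\tilde\mu$ be the restriction of $\mu$ to $(0,R)$ plus
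an atom of mass $g(R)$ at $R$, and put
$\tilde e_q(x)=\int k_q(y/x)\,\tilde\mu(dy)$. For $0<x<R$,
\begin{equation}\label{d}
\tilde e_q(x)=e_q(x)+d_q(x),\qquad
d_q(x)=-\int_R^\infty k_q'(y/x)\,g(y)\frac{dy}x\ \ge0 .
\end{equation}
In case (i) we have $d_q=0$.

\begin{lemma}\label{curve}
Let $\eta,\delta$ be as in Lemma \ref{maxp}. Let
$\gamma:(0,\infty)\to[q_0,q_1]$ be $\delta$-slow and equal to $q_0$ on
$[X,\infty)$. Then there are $R>X$ and $r$ with $|r-1+\gamma|\le\eta$ such that
\[
\operatorname{sgn}\tilde e_q(x)=\operatorname{sgn}(q-\gamma(x))
\qquad\text{for all }q\in(q_0,q_1),\ x>0,\ x\ne R .
\]
\end{lemma}
\begin{proof}
Let $\chi$ equal $1$ on $(0,X]$, equal $0$ on $[2X,\infty)$, and be linear in
between. For $\zeta$ in the unit ball of $L_\infty(0,\infty)$ put
$r=1-\gamma+\eta\zeta$, and define $\Theta$ by \eqref{Theta} with
\[
D(x)=\chi(x)\,d_{\gamma(x)}(x)/g(x),
\]
taken to be zero for $x\ge2X$. Let $R\ge4X$ and $x\le2X$. Since $g(y)\le g(x)$
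in \eqref{d}, the function $d_q(x)/g(x)$ and its derivatives in $q$ and in
$\log x$ are at most $C(x/R)^{q_0/2}$ in absolute value. We fix $R$ so large
that $D$ is $\delta$-slow and $|D|\le\delta$, whatever $\zeta$ may be.

The unit ball is convex, and it is compact and metrizable in the weak-$*$
topology. If a sequence of functions $\zeta$ converges in this topology, the
corresponding functions $g$ converge pointwise and are dominated by
$\max(1,x^{-r_1})$. By \eqref{e} and \eqref{d}, the functions $\Theta$ then
converge pointwise. So the map $\zeta\mapsto-\Pi(\Theta/\epsilon)$ is
continuous, and by the Schauder--Tychonoff theorem it has a fixed point. For
this fixed point $|\Theta|\le\epsilon$, by Lemma \ref{maxp}. Passing to a
weak-$*$ limit along a sequence $\epsilon\to0$, we obtain $\zeta$ with
$\Theta\equiv0$. Thus
\[
\tilde e_{\gamma(x)}(x)=(1-\chi(x))\,d_{\gamma(x)}(x),\qquad0<x<R .
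\]
The right side vanishes for $x\le X$. For $X<x<R$ it is non-negative, and
$\gamma(x)=q_0$. Since $\tilde e_q(x)/q$ is strictly increasing in $q$, the
assertion follows for $x<R$. For $x>R$ it follows from $k_q>0$ on $(0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lsc}]
We have $n=1$ in case (i) and $n=2$ in case (ii), so necessity follows from
Proposition \ref{necessary}(iii).

Let $N$ be lower semicontinuous, and regard it as a function of $q\in I'$. For
$1\le l\le\max N$, the set $\{N\ge l\}$ is the intersection of $I'$ with an
open subset of $(q_0,q_1)$. List the components of all these open sets as
$(a_i,b_i)$, with repetitions. Then
\[
\sum_i(b_i-a_i)<\infty,\qquad N(q)=\#\{i:a_i<q<b_i\}\quad(q\in I').
\]
Let $\Gamma$ be the path which starts from $q_1$ at time $0$ and descends to
$q_0$ at unit speed, except that on reaching each $a_i$ it makes an excursion
at unit speed up to $b_i$ and back. Extend it by constants at both ends. It is
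the uniform limit of the paths with finitely many of the excursions, so it is
Lipschitz with constant $1$, and it has finite duration. Let $q\in I'$. Until
the descent passes below $q$ we have $\Gamma\ge q$. Afterwards $\Gamma$ exceeds
$q$ only during the excursions with $a_i<q<b_i$. Hence $\Gamma-q$ has exactly
$1+2N(q)$ sign changes.

Take $\eta$ as in Lemma \ref{maxp}, with $\eta<q_1-\max I'$ and $\eta<1/4$, and
apply Lemma \ref{curve} to $\gamma(x)=\Gamma(\delta\log x)$. Define
\[
f=\int b_y\,\tilde\mu(dy),\qquad
b_y(x)=\begin{cases}\mathbf 1_{(0,y)}(x)&\text{in case (i)},\\
(y-|x|)_+&\text{in case (ii)}.\end{cases}
\]
Thus $f=g\mathbf 1_{(0,R)}$ in case (i), while in case (ii)
$f(x)=\int_{|x|}^Rg$ on $[-R,R]$ and $f=0$ elsewhere. For $x\le1$ we have
$\gamma=q_1$, and so
\begin{equation}\label{small}
g(x)\le x^{-(1-q_1+\eta)},\qquad 1-q_1+\eta<\tfrac12 .
\end{equation}
Therefore $f$ is a signal of the stated shape.

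The derivative of order $p$ of $b_y$, defined by the multiplier in
\eqref{kernel} at $t=0$, is a positive multiple of
\[
x_+^{-q}-(x-y)_+^{-q}\qquad\text{or}\qquad
2|x|^{-q}-|x-y|^{-q}-|x+y|^{-q}
\]
respectively. Its $L_1$ norm is a constant times $y^{1-q}$, which is
$\tilde\mu$-integrable by \eqref{small} and the choice of $\eta$. Hence
$\phi(\cdot,t)=v*G_t$, where $v\in L_1(\RR)$ is a positive multiple of
$-x^{-q}\tilde e_q(x)$ for $x>0$. In case (i) $v$ vanishes for $x<0$, and in
case (ii) it is even. By Lemma \ref{curve}, $v$ has the sign of $\gamma-q$ on
$(0,\infty)\setminus\{R\}$. It therefore has $1+2N(q)$ sign changes in case
(i), and $2+4N(q)$ in case (ii). Lemma \ref{count} bounds $Z(t)$ by these
numbers. They are attained by $S(t)$ for small $t$, since $v$ is continuous for
$0<|x|<R$ and all its sign changes occur there. This gives the required sizes.

Finally, $f$ is non-negative and supported in $[-R,R]$, so every zero of
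$\phi(\cdot,t)$ is within distance $R$ of one of the $n$ simple zeros of
$K(\cdot,t)$. For large $t$, scaling shows that $\partial_xK(\cdot,t)$ does not
vanish within distance $2R$ of these zeros. Then $\phi(\cdot,t)$ is strictly
monotone on each of the $n$ intervals in question, and Proposition
\ref{necessary}(i) gives $S(t)=n$.
\end{proof}

\begin{cor}\label{cantor}
In either case of Theorem \ref{lsc}, a set $A\subset I$ is the set of
discontinuities of a bounded size function on $I$ if and only if it is closed
and nowhere dense in $I$.
\end{cor}
\begin{proof}
A bounded size function takes finitely many values and is lower
semicontinuous. Its discontinuities form the union of the boundaries of
finitely many open sets, which is closed and nowhere dense. Conversely, apply
Theorem \ref{lsc} to the indicator function of $I\setminus A$.
\end{proof}

\noindent\textbf{Remark}: For even kernels, the signal in this proof has the
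empty tree at every $p\in A$, by Lemma \ref{complete}. At every other $p\in I$
it has six zero crossings at fine scales and two at coarse scales. The measure
of $A$ may be as close to the length of $I$ as we please. This does not
contradict the generic statements of \cite{LD1,LD2}. It shows that discreteness
of the bifurcations cannot be extended to all signals, even to those which are
continuous, compactly supported and have a single peak.

\section{Conclusion}
Two laws hold for the trees of every signal: the size does not decrease when
the kernel is differentiated, and the number of zero crossings is lower
semicontinuous in the kernel. Our examples show that in the following settings
there is nothing to add to them.

\noindent (a) Finitely many kernels with distinct residues give independent
trees (Theorem \ref{trees}). In particular this holds for finitely many even
kernels with orders in an interval of length less than $2$. The number $2$ is
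sharp, by Proposition \ref{necessary}(ii).

\noindent (b) On a finite set of even or odd kernels, the first law is the only
relation between integer sizes (Theorem \ref{sizes}).

\noindent (c) A collection of kernels whose residues are not dense modulo $1$
can miss any given finite tree entirely. By Theorem \ref{trees}, some signal
has the empty tree for the whole collection and the given tree for one further
kernel.

\noindent (d) On the intervals of orders in Theorem \ref{lsc}, the second law
is the only restriction on bounded size functions with integer values, for
one-sided kernels, or with even values, for even kernels.

We have considered zero crossings only, and not curves of non-zero level. We do
not know whether kernels with the same residue, whose orders do not differ by
an integer, always give independent trees. The signals of Section 5 are not
smooth, and we leave open which size functions occur for smooth signals or on
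longer intervals of orders.

\end{document}
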